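\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}

\def\fl{\mathop{\rm fl}}
\def\trace{\mathop{\rm trace}}
\def\Re{\mathop{\rm Re}}
\def\vol{\mathop{\rm vol}}
\def\Prob{\mathbb{P}}

\begin{document}
\title{A Sharp Accuracy Threshold for La Budde's Recursion on Shifted
Gaussian Symmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
La Budde's method obtains the characteristic polynomial of a real symmetric
matrix from a reduction to tridiagonal form, followed by a three-term
recursion on polynomial coefficients. We take the reduction to be exact, and
determine how many coefficients survive the recursion for
$A=\sigma I+(G+G^T)/\sqrt{2n}$, where $G$ is a standard Gaussian matrix of
order $n$ and $0<|\sigma|<2$. With probability tending to one, all
coefficients have relative condition numbers bounded by a polynomial in $n$,
and yet the accuracy changes abruptly at an explicit $\kappa_*(\sigma)\in(0,1)$.
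In arithmetic with $t\geq(\log n)^3$ bits, the leading $\kappa n$ coefficients
lose $\mathcal{O}(\log n)$ bits if $\kappa<\kappa_*$, while one of them loses
$\Omega(\min\{n,t\})$ bits if $\kappa>\kappa_*$. The lower bound concerns the
errors actually committed. It holds for every one-pass implementation that
stores coefficients in working precision and obeys the usual local error bound.

For a class of random tridiagonal matrices with slowly varying elements, and
rounding to nearest, we also find the exact exponential growth rate of the
error, in the limit where first $t$ and then $n$ tends to infinity. We
characterize the members of the class for which this rate is identically zero.
\end{abstract}

\section{Introduction}
We determine the limits of accuracy of La Budde's method on random symmetric
matrices. Given a real matrix $A$ of order $n$, the method computes the
coefficients in
$$\det(\lambda I-A)=\lambda^n+c_1\lambda^{n-1}+\cdots+c_n.$$
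For symmetric $A$, its first stage is an orthogonal reduction to a tridiagonal
matrix $T$. Its second stage is a recursion through the leading principal
submatrices of $T$.

The method goes back to Givens \cite{Giv57}, who already suspected that
cancellation would sometimes spoil the second stage. Rehman and Ipsen
\cite{RI11} derived running error bounds, and observed high relative accuracy
on a definite and on an indefinite symmetric test matrix. They left open how
to predict such accuracy, and whether the instability of the method is tied to
illconditioning of the coefficients \cite[\S\S 1, 5.2]{RI11}.

We answer both questions for the second stage and the \emph{shifted Gaussian
matrices}
\begin{equation}\label{e_goe}
A=\sigma I+(G+G^T)/\sqrt{2n},
\end{equation}
where $G$ has independent standard normal elements. The eigenvalues of $A$
fill $[\sigma-2,\sigma+2]$. Let $0<|\sigma|<2$, and define
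\begin{equation}\label{e_kappa}
\kappa_*\equiv 1-\frac{4-\sigma^2}{2+\sqrt{4-\sigma^2}}.
\end{equation}
Denote by $\hat c_k$ the coefficients computed with $t\geq(\log n)^3$ bits and
unit roundoff $u=2^{-t}$. The next two statements hold with probability
tending to one as $n\to\infty$.

First, the problem is well conditioned. Every $c_k$ has a relative condition
number $\mathcal{O}(n^6)$ with respect to symmetric changes in $A$
(Theorem \ref{t_cond}).

Second, the recursion is accurate up to the index $\kappa_*n$ and no further.
For fixed $\kappa$ there is a constant $C$ such that
(Theorems \ref{t_below} and \ref{t_above})
$$\max_{k\leq\kappa n}\frac{|\hat c_k-c_k|}{|c_k|}\quad
\begin{cases}\ \leq C\,n^{3/2}\,u&\text{if }\kappa<\kappa_*,\\[2pt]
\ \geq 2^{\min\{n,t\}/C}\,u&\text{if }\kappa>\kappa_*.\end{cases}$$
Hence no sharpening of the analysis in \cite{RI11} can bound the error of the
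second stage by $u$ times a polynomial in $n$ and the condition number, not
even for typical matrices. The lower bound makes no statistical assumption
about rounding errors. It allows any rounding mode, fused multiply-adds, and
exact accumulation within a step.

Third, we determine the exact size of the first order error under rounding to
nearest, for random tridiagonal matrices whose elements follow a continuous
profile. If $k/n\to\kappa\in(0,1)$, and $t\to\infty$ before $n\to\infty$, then
the relative error is $u\exp(nR(\kappa)+o(n))$ in probability, for an explicit
function $R$ (Theorem \ref{t_rate}). We find all profiles with $R\equiv0$
(Theorem \ref{t_class}). Those of the two symmetric test matrices in
\cite{RI11} are among them.

The cause of the instability is that an error made in step $i$ is proportional
to the polynomial of the leading block, and is then multiplied by the
polynomial of the trailing block. When the two polynomials attain their
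largest modulus on a circle at different points, the product of the maxima can
exceed the maximum of the product by an exponential factor.

Throughout, the first stage is exact. This is no restriction when the input is
the tridiagonal matrix itself. We do not analyze rounding errors in the
Householder reduction, and we do not treat nonsymmetric matrices.

\subsubsection*{Overview}
Earlier work is discussed in \S\ref{s_old}, and the recursion is described in
\S\ref{s_method}. Properties of random tridiagonal matrices are collected in
\S\ref{s_random}. We establish the threshold in \S\ref{s_goe} and the first
order rate in \S\ref{s_first}, and close with examples in \S\ref{s_ex}.

\section{Existing Results}\label{s_old}
We know of no published lower bound for the errors of La Budde's method on
random matrices. The closest results are the following.

\subsection{Error Bounds and Condition Numbers}
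Perturbation bounds for the $c_k$ in terms of singular values appear in
\cite{IR08}, and are combined with running error bounds in \cite{RI11}. These
are upper bounds, and cannot show that digits are really lost. Neither can
Johansson's experiments \cite{Joh20}, where several algorithms for the
characteristic polynomial lose $\mathcal{O}(n)$ digits in ball arithmetic,
because they measure the width of enclosures. B\"urgisser, Cucker and Rocha
Cardozo \cite{BCR15} study random matrices, but for the opposite problem of
recovering eigenvalues from coefficients.

\subsection{Computing Polynomials from Their Zeros}
For diagonal matrices the recursion multiplies out linear factors
\cite{RI11b}. It is well known that a poor order of the factors produces large
intermediate coefficients and large errors, and that reordering helps; see
Calvetti and Reichel \cite{CR03} and also \cite{SV11}. Our mechanism is a
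relative of this one, but it occurs in the tridiagonal form that the first
stage produces from a typical matrix. Gautschi \cite{Gau93} describes an
instability of three-term recursions in the computation of polynomial values
rather than coefficients.

\subsection{Distribution of Rounding Errors}
Voevodin, and later Vladimirov \cite{Vla15}, proved that the rounding errors
in generic linear iterations are asymptotically independent and uniformly
distributed. Lemma \ref{l_round} adapts the equidistribution argument in
\cite{Vla15} to the floating point recursion. It is needed only in
\S\ref{s_first}.

\section{La Budde's Method}\label{s_method}
We state the second stage in \S\ref{s_alg}, and our assumptions about the
arithmetic in \S\ref{s_ass}.

\subsection{The Algorithm}\label{s_alg}
Let $T$ be symmetric tridiagonal with diagonal elements
$\alpha_1,\ldots,\alpha_n$ and offdiagonal elements
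$\beta_2,\ldots,\beta_n\geq0$. A \emph{block} $T_{l:i}$ is the principal
submatrix in rows $l,\ldots,i$. We work with the reversed polynomials
$$P_{l:i}(z)\equiv\det(I-zT_{l:i}),\qquad P_i\equiv P_{1:i},\qquad
Q_i\equiv P_{i+1:n},\qquad P\equiv P_n.$$
An empty block has polynomial 1, and $P_{-1}\equiv0$. Write $[F]_j$ for the
coefficient of $z^j$ in $F$, and $c_j^{(i)}\equiv[P_i]_j$, so that
$c_k=[P]_k$. Expanding determinants gives
\begin{align}
P_i&=(1-\alpha_iz)P_{i-1}-\beta_i^2z^2P_{i-2},\label{e_rec}\\
P&=P_mQ_m-\beta_{m+1}^2z^2P_{m-1}Q_{m+1}.\label{e_split}
\end{align}
The second stage \cite[Algorithm 1]{RI11} is (\ref{e_rec}), read coefficient
by coefficient. Its \emph{standard implementation} rounds the data to
$\hat\alpha_i$ and $\hat\beta_i$, and computes
$$\hat c_j^{(i)}=\fl\Bigl[\fl\bigl[\hat c_j^{(i-1)}-
\fl[\hat\alpha_i\hat c_{j-1}^{(i-1)}]\bigr]-
\fl\bigl[\fl[\hat\beta_i^2]\,\hat c_{j-2}^{(i-2)}\bigr]\Bigr],$$
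where $\fl$ rounds to nearest with ties to even. The output is
$\hat c_k\equiv\hat c_k^{(n)}$.

We measure polynomials by $M(F,r)\equiv\max_{|z|=r}|F(z)|$ and
$\|F\|_r^2\equiv\sum_j[F]_j^2r^{2j}$. Parseval's identity implies
\begin{equation}\label{e_norms}
|[F]_j|\,r^j\leq\|F\|_r\leq M(F,r),\qquad
\|F\tilde F\|_r\leq M(F,r)\,\|\tilde F\|_r.
\end{equation}

\subsection{Assumptions for the Error Bounds}\label{s_ass}
\begin{enumerate}
\item Floating point numbers are binary with $t$ significant bits. There is no
underflow or overflow, $u\equiv2^{-t}$, and $nu<1$.
\item The second stage receives the exact matrix $T$.
\item The second stage is a \emph{one-pass implementation}. This means that
step $i$ produces a polynomial $\hat P_i=\sum_{j=0}^i\hat c_j^{(i)}z^j$ with
floating point coefficients and $\hat c_0^{(i)}=1$, as a measurable function
of $\hat P_{i-1}$, $\hat P_{i-2}$, $\alpha_i$ and $\beta_i$.
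\item For a fixed $K$, the residuals
$D_i\equiv\hat P_i-(1-\alpha_iz)\hat P_{i-1}+\beta_i^2z^2\hat P_{i-2}$ satisfy
$$|[D_i]_j|\leq Ku\left(|\hat c_j^{(i-1)}|+|\alpha_i\hat c_{j-1}^{(i-1)}|+
|\beta_i^2\hat c_{j-2}^{(i-2)}|\right).$$
\end{enumerate}
In the standard implementation each term carries at most five rounding
factors, so that $K=6$ works for $n\geq30$. The last assumption and the
linearity of (\ref{e_rec}) give
\begin{align}
\|D_i\|_r&\leq Ku\left((1+|\alpha_i|r)\|\hat P_{i-1}\|_r+
\beta_i^2r^2\|\hat P_{i-2}\|_r\right),\label{e_local}\\
\hat P_i-P_i&=\sum_{l=1}^iD_l\,P_{l+1:i}.\label{e_prop}
\end{align}
The letter $C$ denotes positive constants that do not depend on $n$, $t$ or
$T$, and $n$ is always sufficiently large. Logarithms are natural.

\section{Random Tridiagonal Matrices}\label{s_random}
We define the matrices and bound their condition numbers in \S\ref{s_mat},
relate coefficients to the maximum modulus in \S\ref{s_max}, and pass to the
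limit $n\to\infty$ in \S\ref{s_lim}.

\subsection{The Matrices}\label{s_mat}
A \emph{profile} is a pair of continuous real functions $a,b$ on $[0,1]$ with
$b>0$ on $(0,1)$. Random matrices $T$ \emph{have this profile} if
$\alpha_i=a(i/n)+\sqrt{2/n}\,\xi_i$ with independent standard normal $\xi_i$,
and if the $\beta_i$ have a joint density, are independent of the $\xi_i$, and
satisfy $\max_i|\beta_i^2-b(i/n)|\to0$ in probability.

By a theorem of Trotter \cite{Tro84}, see also \cite{DE02}, the Householder
reduction of (\ref{e_goe}) has independent elements, where $\alpha_i$ is
normal with mean $\sigma$ and variance $2/n$, and $n\beta_i^2$ is $\chi^2$
with $n-i+1$ degrees of freedom. Its profile is therefore
\begin{equation}\label{e_profile}
a(\tau)=\sigma,\qquad b(\tau)=1-\tau.
\end{equation}

Fix $\epsilon_n\to0$ so slowly that the first condition below holds with
probability tending to one. We call $T$ \emph{regular} if
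\begin{enumerate}
\item $|\alpha_i-a(i/n)|\leq\epsilon_n$ and
$|\beta_i^2-b(i/n)|\leq\epsilon_n$ for all $i$;
\item for every leading, trailing or $1\times1$ block, the characteristic
polynomial and its nonconstant derivatives have no zeros in $(-n^{-5},n^{-5})$.
\end{enumerate}
All estimates below are uniform over regular matrices.

\begin{theorem}[Conditioning]\label{t_cond}
A random $T$ with a given profile is regular with probability tending to one.
If $T$ is regular and $E$ is symmetric, then
$$|c_k(T+E)-c_k(T)|\leq\left((1+n^5\|E\|_2)^k-1\right)|c_k(T)|,
\qquad1\leq k\leq n.$$
\end{theorem}

\begin{proof}
The mean of the numbers $\sqrt{2/n}\,\xi_i$ in a block is normal with variance
at least $2/n^2$, and is independent of the deviations from this mean. It
translates all zeros of all derivatives. A given zero thus lies in
$(-n^{-5},n^{-5})$ with probability at most $n^{-4}$, and there are at most
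$3n^3$ zeros to consider.

If a polynomial has simple real zeros $\lambda_i$, then each zero $x$ of its
derivative solves $\sum_i(x-\lambda_i)^{-1}=0$. Hence the derivatives
$\partial x/\partial\lambda_i$ are positive and sum to one, so that $x$ moves
no farther than the $\lambda_i$ do. By continuity this extends to multiple
zeros. With Weyl's inequality we find that $E$ moves the zeros
$x_1,\ldots,x_k$ of the $(n-k)$th derivative of $\det(\lambda I-T)$ by at most
$\|E\|_2$. Now use $c_k=(-1)^k\binom nkx_1\cdots x_k$ and $|x_l|\geq n^{-5}$.
\end{proof}

\subsection{Coefficients and the Maximum Modulus}\label{s_max}
The next lemma applies to $\log M(P_{l:i},r)$, with $\nu$ the counting measure
of the eigenvalues, as well as to its limits.

\begin{lemma}[Maximum modulus]\label{l_max}
Let $\nu$ be a measure on $[-\Lambda,\Lambda]$ with mass $d>0$ and
$\nu(\{0\})=0$. Put $V(z)\equiv\int\log|1-\lambda z|\,d\nu$ and
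$\Phi(s)\equiv\max_{|z|=e^s}V(z)$. On each circle $|z|=r$, the function $V$ is
strictly concave in $\Re z$, and nonnegative at $\Re z=0$. The function $\Phi$
is strictly convex and differentiable, $\Phi'$ increases from $0$ to $d$, and
\begin{equation}\label{e_quad}
\Phi(s+h)\leq\Phi(s)+h\Phi'(s)+2dh^2,\qquad|h|\leq1/2.
\end{equation}
\end{lemma}

\begin{proof}
With $x=\Re z$ and $y=|z|^2$ we have
$2V=\int\log(1-2\lambda x+\lambda^2y)\,d\nu$. This gives the claims about $V$,
and shows that $V$ is jointly concave on the convex set $x^2\leq y$.
Therefore $\Phi$ is concave as a function of $y=e^{2s}$. It is also convex in
$s$, because $V$ is subharmonic. So $\Phi$ is differentiable, and
$\Phi(s+h)\leq\Phi(s)+\Phi'(s)(e^{2h}-1)/2$.

The limits of $\Phi'$ follow from $0\leq\Phi(s)\leq d\log(1+\Lambda e^s)$ and
$\Phi(s)\geq\nu(|\lambda|>\epsilon)(s+\log\epsilon)$, where the lower bounds
come from $x=0$. This also proves (\ref{e_quad}). If $\Phi$ had constant slope
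$\kappa$ on an interval, then the subharmonic function $V-\kappa\log|z|$ would
attain its maximum inside an annulus, and would be constant there. This
contradicts the strict concavity.
\end{proof}

For regular matrices the first inequality in (\ref{e_norms}) can almost be
reversed. The proof uses the central index from Wiman--Valiron theory
\cite{Hay74}.

\begin{lemma}[Size of the coefficients]\label{l_coef}
Let $F$ and $\tilde F$ be the reversed polynomials of leading or trailing
blocks, possibly empty, of a regular $T$, and let their degrees add up to
$d\leq n$. Then
\begin{equation}\label{e_ratio}
|[F]_j|\geq n^{-6}\,|[F]_{j-1}|,\qquad1\leq j\leq\deg F,
\end{equation}
and for $0\leq k\leq d$,
$$\max_j|[F]_j[\tilde F]_{k-j}|\geq n^{-C\sqrt d\log(d+1)}\,
\inf_{r>0}\frac{M(F,r)M(\tilde F,r)}{r^k}.$$
\end{lemma}

\begin{proof}
If the block has order $e$ and characteristic polynomial $p$, then
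$f\equiv p^{(e-j)}/(e-j)!$ satisfies $f(0)=[F]_j$ and
$f'(0)=(e-j+1)[F]_{j-1}$. Regularity gives $|f'(0)/f(0)|\leq jn^5$, hence
(\ref{e_ratio}).

Assume $d\geq1$, and let $\Phi,\tilde\Phi$ belong to $F,\tilde F$ as in Lemma
\ref{l_max} (zero for an empty block). A central index of $F$ at $r=e^s$ is an
index $j$ that maximizes $|[F]_j|r^j$. It satisfies
$|[F]_j|r^j\geq M(F,r)/(d+1)$, so that
$\Phi(s+h)\geq\Phi(s)+jh-\log(d+1)$. Comparison with (\ref{e_quad}) at
$h=\pm1/(2\sqrt d)$ shows
$$|j-\Phi'(s)|\leq\Delta\equiv\sqrt d\,(1+2\log(d+1)).$$

Let $\Lambda\geq1$ be a constant that bounds $\|T\|_2$, and
$r_0\equiv\exp(-1)/(\Lambda n)$. At $s=\log r_0$ we have
$\Phi'(s)+\tilde\Phi'(s)\leq\Phi(s+1)+\tilde\Phi(s+1)\leq1$. If $k>2\Delta+1$,
choose $r\geq r_0$ with $\Phi'+\tilde\Phi'=k-2\Delta$, and let $j,l$ be central
indices of $F,\tilde F$ at $r$. Otherwise take $r=r_0$ and $j=l=0$. In both
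cases $k-4\Delta\leq j+l\leq k$ and
$$|[F]_j[\tilde F]_l|\,r^{j+l}\geq M(F,r)M(\tilde F,r)/(d+1)^2.$$
Raise $j$ or $l$ by one at a time, within the degrees, until $j+l=k$. By
(\ref{e_ratio}) each step multiplies the left side by at least $n^{-6}r_0$.
\end{proof}

\subsection{Limits}\label{s_lim}
Let $\omega_\tau$ be the distribution of $a(\tau)+2\sqrt{b(\tau)}\cos\theta$,
with $\theta$ uniform on $[0,\pi]$. For intervals $I\subset[0,1]$ define
$$V_\tau(z)\equiv\int\log|1-\lambda z|\,d\omega_\tau,\qquad
V_I\equiv\int_IV_\tau\,d\tau,\qquad L_I(r)\equiv\max_{|z|=r}V_I(z),$$
and $L\equiv L_{[0,1]}$. By Lemma \ref{l_max}, for $0<\kappa<1$ the function
$L(r)-\kappa\log r$ has a unique minimizer $r_\kappa$, and
$\kappa\mapsto r_\kappa$ is an increasing bijection onto $(0,\infty)$.

Let $\Sigma$ be a compact interval whose interior contains the supports of all
$\omega_\tau$. By Gerschgorin's theorem, $\Sigma$ contains the eigenvalues of
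all blocks of a regular $T$. The first part of the next lemma is a version of
a known result \cite{KV99}.

\begin{lemma}[Limits]\label{l_lim}
Let $T$ be regular, $\eta>0$, and $\mathcal F$ a compact set of continuous
functions on $\Sigma$. For all $f\in\mathcal F$ and all blocks,
\begin{equation}\label{e_trace}
\Bigl|\trace f(T_{l:i})-\sum_{j=l}^i\int f\,d\omega_{j/n}\Bigr|
\leq\eta\,(i-l+1)+C.
\end{equation}
If $l/n\to\tau_1$ and $i/n\to\tau_2$, then
$\frac1n\log M(P_{l:i},r)\to L_{[\tau_1,\tau_2]}(r)$ locally uniformly in $r>0$.
\end{lemma}

\begin{proof}
Except in the first and last $q$ rows, the diagonal element of $T_{l:i}^q$ in
row $j$ is a fixed polynomial in neighboring $\alpha$'s and $\beta^2$'s, and
equals $\int\lambda^qd\omega_{j/n}+o(1)$. Approximating $\mathcal F$ by
finitely many polynomials gives (\ref{e_trace}).

Hence $\frac1n\log|P_{l:i}|\to V_{[\tau_1,\tau_2]}$ uniformly on the part of
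the circle $|z|=r$ where $|\Re z|\leq(1-\epsilon)r$. Each of these functions
is a concave function $h$ of $x=\Re z$ with $h(0)\geq0$, so that
$h((1-\epsilon)x)\geq(1-\epsilon)h(x)$. Thus the maxima converge. Convexity in
$\log r$ makes the convergence locally uniform.
\end{proof}

The place where $V_\tau$ is largest on a circle is governed by
$$x_0(\tau)\equiv\begin{cases}a/(a^2-4b)&\text{if }a^2<4b,\\
-\infty&\text{if }a\geq2\sqrt b,\\ +\infty&\text{if }a\leq-2\sqrt b,\end{cases}
\qquad a=a(\tau),\quad b=b(\tau)>0.$$

\begin{lemma}[Location of the maximum]\label{l_where}
Let $b(\tau)>0$. On a circle $|z|=r$, the function $V_\tau$ increases strictly
with $x=\Re z$ for $x<x_0(\tau)$, and decreases strictly for $x>x_0(\tau)$. At
a nonreal $z$ its derivative in $x$ can vanish only if $x=x_0(\tau)$.
\end{lemma}

\begin{proof}
By Jensen's formula $V_\tau(z)=\log|\zeta_+|$, where $\zeta_\pm$ are the roots
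of
\begin{equation}\label{e_zeta}
\zeta^2-(1-az)\zeta+bz^2=0,\qquad|\zeta_+|\geq|\zeta_-|.
\end{equation}
With $\lambda_\pm\equiv a\pm2\sqrt b$, the numbers $1-\lambda_\pm z$ are the
squares of the sum and the difference of $\sqrt{\zeta_+}$ and
$\sqrt{\zeta_-}$. The parallelogram law gives
$$h(x)\equiv|1-\lambda_+z|+|1-\lambda_-z|=2\left(|\zeta_+|+br^2/|\zeta_+|\right),$$
and the right side increases strictly for $|\zeta_+|\geq r\sqrt b$. Moreover
$h'(x)=-\sum_\pm\lambda_\pm/|1-\lambda_\pm z|$. This has a constant sign if
$a^2\geq4b$. Otherwise $h'(x)=|z-1/\lambda_-|^{-1}-|z-1/\lambda_+|^{-1}$,
which has the sign of $\frac12(1/\lambda_++1/\lambda_-)-x=x_0-x$.
\end{proof}

\section{Shifted Gaussian Matrices}\label{s_goe}
We derive an upper bound below the threshold in \S\ref{s_below}, and a lower
bound above it in \S\ref{s_above}. Here $T$ is the tridiagonal form of
(\ref{e_goe}) with $0<|\sigma|<2$. Replacing $z$ by $-z$ if necessary, we
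assume $\sigma>0$.

Put $r_*\equiv\sigma/(4-\sigma^2)$. The profile (\ref{e_profile}) has
$x_0(\tau)\leq x_0(0)=-r_*$. For $r\leq r_*$, Lemma \ref{l_where} shows that
$z=-r$ maximizes every $V_\tau$, so that $L(r)=V_{[0,1]}(-r)$. From
$\int(1+\lambda r)^{-1}d\omega_\tau=((1+\sigma r)^2-4br^2)^{-1/2}$ we get
$$rL'(r)=1-\frac{1+\sigma r-\sqrt{(1+\sigma r)^2-4r^2}}{2r^2},\qquad r\leq r_*.$$
At $r=r_*$ this equals (\ref{e_kappa}), which means that $r_{\kappa_*}=r_*$.

Since $1+r_*(\sigma-2)>0$, we can fix $r_+>r_*$ and $\Sigma$ so that
$1+\lambda r\in[1/C,C]$ for $\lambda\in\Sigma$ and $0\leq r\leq r_+$. For such
$r$, differentiation of the above integral gives
\begin{equation}\label{e_g}
g(\tau,r)\equiv\int\frac{\lambda\,d\omega_\tau}{(1+\lambda r)^2}=
\frac{\sigma-(4b-\sigma^2)r}{((1+\sigma r)^2-4br^2)^{3/2}},\qquad b=1-\tau.
\end{equation}
For a block $B=T_{l:i}$ of a regular $T$, the concave function $\log|P_{l:i}|$
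of $\Re z$ lies below its tangent at $-r$. That is,
\begin{equation}\label{e_tan}
|P_{l:i}(z)|\leq P_{l:i}(-r)\exp\left(-(r+\Re z)\trace\bigl(B(I+rB)^{-2}\bigr)
\right),\qquad|z|=r\leq r_+.
\end{equation}

\subsection{Error Bounds Below the Threshold}\label{s_below}

\begin{theorem}[Upper bound]\label{t_below}
If the assumptions in \S\ref{s_ass} hold, $0<|\sigma|<2$,
$0<\kappa<\kappa_*$, and the tridiagonal form of (\ref{e_goe}) is regular, then
$$|\hat c_k-c_k|\leq C\,n\sqrt k\,u\,|c_k|,\qquad1\leq k\leq\kappa n.$$
\end{theorem}

\begin{proof}
Fix $\bar r\in(r_\kappa,r_*)$ and let $0<r\leq\bar r$. By (\ref{e_g}), $g$ is
bounded away from zero. So (\ref{e_trace}) gives
$\trace(B(I+rB)^{-2})\geq d/C-C$ for all blocks $B$ of order $d$, and
(\ref{e_tan}) gives $M(P_{l:i},r)\leq CP_{l:i}(-r)$. By interlacing, the
deletion of a row and column changes a principal minor of $I+rT$ by a bounded
factor. Hence
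$$\bigl(P_{l-1}(-r)+P_{l-2}(-r)\bigr)P_{l+1:i}(-r)\leq CP_i(-r).$$
With (\ref{e_local}) and (\ref{e_prop}), the numbers
$y_i\equiv\|\hat P_i-P_i\|_r/P_i(-r)$ satisfy $y_i\leq Cu\sum_{l<i}(1+y_l)$.
Therefore $y_n\leq Cnu$, and
\begin{equation}\label{e_abs}
|\hat c_k-c_k|\leq Cnu\,P(-r)/r^k.
\end{equation}

It remains to find $r\leq\bar r$ with $|c_k|r^k\geq P(-r)/(C\sqrt k)$. The
function $\chi(r)\equiv r\trace(T(I+rT)^{-1})$ has derivative
$\trace(T(I+rT)^{-2})\in[n/C,Cn]$, and
$\chi(\bar r)/n\to\bar rL'(\bar r)>\kappa$. So we can choose $r$ with
$\chi(r)=k$, and then $nr$ and $v\equiv r\chi'(r)$ both lie in $[k/C,Ck]$.
Cauchy's formula reads
$$\frac{(-1)^kc_kr^k}{P(-r)}=\frac1{2\pi}\int_{-\pi}^\pi\varphi(\theta)\,d\theta,
\qquad\varphi(\theta)\equiv
\frac{P(-re^{\mathrm i\theta})}{P(-r)}\,e^{-\mathrm ik\theta}.$$
By (\ref{e_tan}) we have $|\varphi(\theta)|\leq e^{-v(1-\cos\theta)}$, and near
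zero $\log\varphi(\theta)=-v\theta^2/2+\mathcal O(k|\theta|^3)$. After scaling
$\theta$ by $\sqrt v$, dominated convergence shows that the integral is
$(1+o(1))\sqrt{2\pi/v}$ as $k\to\infty$, uniformly in $n$. This settles all
$k$ above some constant. For the remaining $k$, Newton's identities give
$|c_k|=(1+o(1))(\sigma n)^k/k!$, while $P(-r)\leq e^{Cnr}\leq C$.
\end{proof}

\subsection{Lower Bounds Above the Threshold}\label{s_above}
After step $m$, all that an implementation knows about the leading block is
the pair $\hat P_m,\hat P_{m-1}$. As in lower bounds for one-way
communication, we compare inputs that lead to the same stored data. We show
that the inputs for which a common output is accurate have very small volume.

Let $t\geq(\log n)^3$ and $m\equiv\lfloor\vartheta\min\{n,t\}\rfloor$, where
$0<\vartheta\leq1/4$ is chosen later. The constants $C$ do not depend on
$\vartheta$. Then
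\begin{equation}\label{e_m}
u\leq2^{-m/\vartheta},\qquad n^{C\sqrt m\log(m+1)}=e^{o(m)}.
\end{equation}
The block $T_{1:m}$ is close to the Toeplitz matrix with diagonal $\sigma$ and
offdiagonal 1. Its growth is described by
$$W(r)\equiv\max_{|z|=r}V_0(z)\geq\max\{0,\log r\},\qquad
w(y)\equiv\inf_{r>0}\bigl(W(r)-y\log r\bigr),\quad0\leq y\leq1.$$
The first lemma says that the recursion is still accurate at step $m$.

\begin{lemma}[The leading block]\label{l_lead}
Let $\eta>0$. If $\vartheta$ is small enough and $T$ is regular, then for
$d\in\{m-1,m\}$, $1\leq j\leq d$ and $0<r\leq r_+$,
\begin{align}
P_m(-r)&\leq e^{m(V_0(-r)+\eta)},\label{e_a}\\
|c_j^{(d)}|&\geq e^{d\,w(j/d)-2\eta m},\label{e_b}\\
|\hat c_j^{(d)}-c_j^{(d)}|&\leq u\,e^{4\eta m}\,|c_j^{(d)}|.\label{e_c}
\end{align}
\end{lemma}

\begin{proof}
Inequality (\ref{e_a}) follows from (\ref{e_trace}) with
$f=\log(1+\lambda r)$, because $\omega_\tau$ is close to $\omega_0$ for
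$\tau\leq\vartheta$.

For (\ref{e_b}) it suffices, by Lemma \ref{l_coef} with $\tilde F=1$ and
(\ref{e_m}), to show that $M(P_d,r)\geq e^{dW(r)-\eta m}$ for all $r>0$. For
small $r$ this holds because $M(P_d,r)\geq1$ and $W(r)\leq\eta$. For large
$r$, equation (\ref{e_zeta}) and $\sigma<2$ give $W(r)\leq\log r+\eta/2$. For
imaginary $\lambda$, the corner element of $(\lambda I-T_{1:d})^{-1}$ has
modulus $\beta_2\cdots\beta_d/|\det(\lambda I-T_{1:d})|\leq n^5$. Hence
$M(P_d,r)\geq r^dn^{-5}\beta_2\cdots\beta_d\geq r^de^{-\eta m/2}$. In the
remaining compact range of $r$, apply (\ref{e_trace}) to
$f=\log|1-\lambda z|$, where $z$ runs through a compact set of nonreal points
that meets every circle in this range and on which $V_0(z)\geq W(|z|)-\eta/4$.

For (\ref{e_c}) fix any $r>0$, and put $\rho\equiv e^{W(r)}\geq\max\{1,r\}$.
The recursion $U_l=(1-\sigma z)U_{l-1}-z^2U_{l-2}$ with $U_{-1}=0$, $U_0=1$ is
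solved by $U_l=\sum_{q=0}^l\zeta_+^q\zeta_-^{l-q}$, so that
$M(U_l,r)\leq(l+1)\rho^l$. Suppose that $Y_i=0$ for $i<0$, $Y_0=F_0$, and
$Y_i=(1-\alpha_iz)Y_{i-1}-\beta_i^2z^2Y_{i-2}+F_i$ for $1\leq i\leq m$. Then
$$Y_i=\sum_{l=0}^iU_{i-l}\left(F_l+(\sigma-\alpha_l)zY_{l-1}+
(1-\beta_l^2)z^2Y_{l-2}\right).$$
In the norm $\|Y\|_*\equiv\max_{i\leq m}\|Y_i\|_r/(e^\eta\rho)^i$ this implies
$$\|Y\|_*\leq(1-e^{-\eta})^{-2}
\bigl(\|F\|_*+(\vartheta+2\epsilon_n)\|Y\|_*\bigr),$$
so that $\|Y\|_*\leq C\|F\|_*$ for small $\vartheta$, with $C$ independent of
$r$. The choice $Y_i=P_i$ shows that this sequence has norm at most $C$. For
$Y_i=\hat P_i-P_i$ and $F_i=D_i$, inequality (\ref{e_local}) then gives
$\|Y\|_*\leq Cu(1+\|Y\|_*)$, hence $\|Y\|_*\leq Cu$. Minimizing over $r$ in
(\ref{e_norms}) yields $|\hat c_j^{(d)}-c_j^{(d)}|\leq Cu\,e^{\eta m+d\,w(j/d)}$.
Now use (\ref{e_b}).
\end{proof}

Let $X\in\mathbb R^{2m-1}$ be the vector with elements
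$c_1^{(m)},\ldots,c_m^{(m)},c_1^{(m-1)},\ldots,c_{m-1}^{(m-1)}$. The second
lemma says that $X$ is almost uniformly distributed on the scale of the
rounding errors. Primes denote perturbed quantities from now until the end of
this section.

\begin{lemma}[Density of the coefficients]\label{l_dens}
The vector $X$ determines $T_{1:m}$ and has a density $\varrho$. Let
$\vartheta$ be small enough, let $X$ belong to a regular $T$, and let
$|X_j'-X_j|\leq3ue^m|X_j|$ for all $j$. Then $X'$ belongs to a block
$T'_{1:m}$ with $\|T'_{1:m}-T_{1:m}\|_2\leq uC^m$, and
$\varrho(X)\leq2\varrho(X')$.
\end{lemma}

\begin{proof}
Put $b_i\equiv\beta_i^2>0$ and $H_i\equiv P_i/P_{i-1}$. Then
\begin{equation}\label{e_cf}
H_i=1-\alpha_iz-b_iz^2/H_{i-1},\qquad H_1=1-\alpha_1z.
\end{equation}
So $P_i$ and $P_{i-1}$ determine $\alpha_i$ and $b_i$, which are Taylor
coefficients of $H_i$ up to sign, and then $P_{i-2}$. For fixed $P_{i-1}$, the
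map $(\alpha_i,b_i,P_{i-2})\mapsto P_i$ is triangular with Jacobian
$\pm b_i^{i-2}$. Therefore $\varrho(X)$ is a constant multiple of
\begin{equation}\label{e_dens}
\prod_{i=1}^me^{-n(\alpha_i-\sigma)^2/4}\,
\prod_{i=2}^mb_i^{(n-i-1)/2-(i-2)}e^{-nb_i/2}.
\end{equation}

For regular $T$ and $i\leq m$ we have $|\alpha_i|\leq3$ and $1/2\leq b_i\leq2$.
On the disk $|z|\leq1/20$, induction in (\ref{e_cf}) gives $|H_i-1|\leq1/4$,
hence $|P_{m-1}|\geq(3/4)^m$. Let $\Delta_i$ be the maximum of $|H_i'-H_i|$ on
this disk. Since $|X_j|\leq C^m$, we have $\Delta_m\leq uC^m$.

Suppose that $\Delta_i$ is below a small absolute constant. By Cauchy's
estimates the Taylor coefficients of $H_i'$ define $\alpha_i'$ and $b_i'>0$
within $400\Delta_i$ of $\alpha_i$ and $b_i$. Equation (\ref{e_rec}) defines a
polynomial $P'_{i-2}$ of degree at most $i-2$ with constant term 1. The
function $1/H'_{i-1}=(1-\alpha_i'z-H_i')/(b_i'z^2)$ is analytic on the disk,
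and is within $C\Delta_i$ of $1/H_{i-1}$ on its boundary. So
$\Delta_{i-1}\leq C\Delta_i$.

By (\ref{e_m}), for small $\vartheta$ the induction runs down to $i=1$, and
all parameters change by at most $uC^m\leq e^{-m}$. The logarithm of
(\ref{e_dens}) changes by $\mathcal O(mne^{-m})=o(1)$.
\end{proof}

\begin{theorem}[Lower bound]\label{t_above}
Let the assumptions in \S\ref{s_ass} hold, $0<|\sigma|<2$,
$\kappa_*<\kappa<1$, and $t=t(n)\geq(\log n)^3$. There is a constant $C$,
depending only on $\sigma$ and $\kappa$, such that for the matrices
(\ref{e_goe}), with probability tending to one,
$$\max_{k\leq\kappa n}\frac{|\hat c_k-c_k|}{|c_k|}\geq2^{\min\{n,t\}/C}\,u.$$
This remains true if the steps after $i=\lfloor n/2\rfloor$ are replaced by
any measurable function of $\hat P_i$, $\hat P_{i-1}$ and the unread elements
of $T$.
\end{theorem}

\begin{proof}
\emph{Choice of constants.} By (\ref{e_g}), $\int_0^1g(\tau,r_*)d\tau>0$. So
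there is an $r_1$ with
\begin{equation}\label{e_r1}
r_*<r<\min\{r_\kappa,r_+\},\qquad\int_0^1g(\tau,r)\,d\tau>0
\end{equation}
at $r=r_1$. Let $y_1\in(0,1)$ be the slope of $W$ as a function of $\log r$ at
$r_1$. Since $-r_1<x_0(0)$, Lemma \ref{l_where} gives
$V_0(-r_1)<W(r_1)=w(y_1)+y_1\log r_1$. The concave function $w$ is continuous
at $y_1$. Hence there are $0<\gamma\leq1$ and $0<\delta<1-y_1$ such that
(\ref{e_r1}) holds on $J\equiv[r_1,r_1+\delta]$, and
\begin{equation}\label{e_gap}
V_0(-r)-\tilde y\log r\leq w(y)-\gamma,\qquad
r\in J,\quad y,\tilde y\in[y_1,y_1+\delta].
\end{equation}
By the Bernstein--Walsh inequality and Cauchy's estimates, there is a $C_J$
such that a polynomial of degree less than $N$ which is bounded by 1 on $-J$
has coefficients bounded by $C_J^N$. Choose $0<\ell<\delta/2$ with
$C_J^\ell\leq e^{\gamma/4}$. Put $\eta\equiv\gamma\ell/100$, let $\vartheta$
be small, and set
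$$N\equiv\lfloor\ell m\rfloor,\qquad j_1\equiv\lceil y_1m\rceil,\qquad
\varepsilon\equiv u\,e^{\gamma m/4}.$$

\emph{Inputs with the same state.} Condition on all elements of $T$ with index
greater than $m$. They are independent of $X$. The output is now a function of
the \emph{state} $S$, the vector of floating point numbers computed in place
of $X$. Let $\Omega_S$ be the set of all $X$ with state $S$ for which $T$ is
regular and $|\hat c_k-c_k|\leq\varepsilon|c_k|$ for all $k\leq\kappa n$.

Take $X,X'\in\Omega_S$ and $r\in J$. The outputs agree, so that
$|c_k-c_k'|\leq3\varepsilon|c_k|$ for $k\leq\kappa n$. For $k>\kappa n$ we use
(\ref{e_c}), Lemma \ref{l_dens} and Theorem \ref{t_cond} to get
$|c_k-c_k'|\leq2n^6uC^m|c_k|$. Since $r_\kappa$ is a strict minimizer and lies
to the right of $J$, Lemma \ref{l_lim} gives for these $k$
$$|c_k|r^k\leq M(P,r_\kappa)(r/r_\kappa)^{\kappa n}\leq e^{-n/C}M(P,r).$$
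For small $\vartheta$ it follows that $|c_k-c_k'|r^k\leq3\varepsilon M(P,r)$
for all $k$.

By (\ref{e_trace}), (\ref{e_tan}) and (\ref{e_r1}) we have $M(P,r)=P(-r)$.
Fischer's inequality for the positive definite matrix $I+rT$ gives
$P(-r)\leq P_m(-r)Q_m(-r)$. Therefore
\begin{equation}\label{e_close}
|P(-r)-P'(-r)|\leq3n\varepsilon\,P_m(-r)Q_m(-r),\qquad r\in J.
\end{equation}

\emph{The set $\Omega_S$ is thin.} Suppose in addition that $X$ and $X'$
differ only in the $N$ elements $X_j=c_j^{(m)}$ with $j_1\leq j<j_1+N$. Then
$P_m-P_m'=z^{j_1}Y$ with $\deg Y<N$, and $P-P'=z^{j_1}YQ_m$ by
(\ref{e_split}). For each such $j$, inequalities (\ref{e_close}), (\ref{e_a}),
(\ref{e_gap}) and (\ref{e_b}) imply
$$|Y(-r)|\leq3n\varepsilon\,e^{m(w(j/m)-\gamma+\eta)}\leq
3n\varepsilon\,e^{(3\eta-\gamma)m}|X_j|,\qquad r\in J.$$
As $X_j-X_j'$ is a coefficient of $Y$,
$$|X_j-X_j'|\leq3nu\,e^{(3\eta-\gamma/2)m}|X_j|\leq e^{-\gamma m/3}\,u|S_j|.$$
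By (\ref{e_c}), each of the other elements of $X\in\Omega_S$ is confined to an
interval of length $3e^{4\eta m}u|S_j|$. Let $B_S$ be the open box with center
$S$ and side lengths $u|S_j|$. Fubini's theorem gives
$$\vol\Omega_S\leq e^{-\gamma mN/3}\,(3e^{4\eta m})^{2m}\vol B_S\leq
e^{-\gamma\ell m^2/5}\vol B_S.$$

\emph{Summation over the states.} Distinct floating point numbers $s,\tilde s$
differ by at least $u\max\{|s|,|\tilde s|\}$, so the boxes $B_S$ are disjoint.
By (\ref{e_c}) and Lemma \ref{l_dens}, the density at any point of $\Omega_S$
is at most twice the density at any point of $B_S$. Hence
$$\sum_S\Prob(X\in\Omega_S)\leq2e^{-\gamma\ell m^2/5}\sum_S\Prob(X\in B_S)
\leq2e^{-\gamma\ell m^2/5}.$$
Now remove the conditioning. Since $T$ is regular with probability tending to
one, the same is true of the event that some $k\leq\kappa n$ has relative
error greater than $\varepsilon$. About the steps after $m\leq n/4$ we have
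used only that they depend on the leading block through the state.
\end{proof}

Theorem \ref{t_above} locates the loss in the \emph{storage} of intermediate
coefficients. The polynomials $\hat P_m$ and $\hat P_{m-1}$ are far more
accurate than the output, by (\ref{e_c}). Yet they no longer contain the
information that the output requires, and even exact arithmetic in the later
steps cannot restore it.

\section{First Order Errors}\label{s_first}
We return to general profiles, and consider the standard implementation. We
show in \S\ref{s_round} that its rounding errors do not cancel, derive the
growth rate in \S\ref{s_rate}, and decide in \S\ref{s_zero} when the rate is
zero.

\subsection{The Rounding Errors}\label{s_round}
By (\ref{e_prop}), an error in the product $\alpha_ic_j^{(i-1)}$ reaches $c_k$
with the factor $-[Q_i]_{k-1-j}$. Define
$$\mu_k\equiv\max_{1\leq j<i\leq n}\left|\alpha_i\,[P_{i-1}]_j\,[Q_i]_{k-1-j}\right|.$$

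\begin{lemma}[No cancellation]\label{l_round}
Fix $2\leq k\leq n$ and $\delta>0$. If the elements of $T$ have a joint
density, then the standard implementation satisfies
$$\limsup_{t\to\infty}\,\Prob\bigl(|\hat c_k-c_k|\leq\delta\,u\,\mu_k\bigr)\leq2\delta.$$
\end{lemma}

\begin{proof}
Let $x$ be the vector of elements of $T$. Ignore trivial operations with 0 and
1, and number the other roundings in the order of execution. Rounding $\nu$ is
applied to a number $y_\nu$, whose value in exact arithmetic is a nonconstant
polynomial $f_\nu(x)$. Put $e_\nu\equiv(\fl[y_\nu]-y_\nu)/u$. Call $\nu$
\emph{primary} if it is not a subtraction, so that $f_\nu$ is one of
$$\beta_i,\qquad\alpha_ic_j^{(i-1)}\quad(0\leq j\leq i-1),\qquad
\beta_i^2c_j^{(i-2)}\quad(0\leq j\leq i-2).$$
No nontrivial linear combination of these is constant. To see this, take the
largest $i$ that occurs, inspect the coefficients of $\alpha_i$, $\beta_i$ and
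$\beta_i^2$, and recall that $c_j^{(l)}$ is homogeneous of degree $j$.

Up to a null set, the space of $x$ is a countable union of nonoverlapping
compact boxes on which no $|f_\nu|$ is zero or a power of 2. We may condition
on one box. For large $t$, rounding $\nu$ is then to a nearest multiple of
$h_\nu u$, where $h_\nu>|f_\nu(x)|$ is a fixed power of 2. Let
$h\equiv2\max h_\nu$. For primary $\nu$, let $\theta_\nu$, $\phi_\nu$ and
$\psi_\nu$ be the residues modulo $h$ of $f_\nu(x)/u$, $y_\nu/u$ and
$\fl[y_\nu]/u$. Both $e_\nu$ and $\psi_\nu$ are piecewise continuous functions
of $\phi_\nu$. The error of a subtraction is a function of earlier
$\psi_\nu$'s, which take finitely many values. None of these functions depends
on $t$.

A nonconstant polynomial in $x$ has a density. By the Riemann--Lebesgue lemma,
$(x,\theta)$ therefore converges in distribution to a limit in which the
$\theta_\nu$ are uniform, independent, and independent of $x$. Moreover
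$$\phi_\nu=\theta_\nu+\sum_{\iota<\nu}\pi_{\nu\iota}(x)\,e_\iota+\mathcal O(u)
\pmod h$$
with polynomials $\pi_{\nu\iota}$. The sum is an almost everywhere continuous
function of $x$ and earlier $\phi$'s, and a shift of $\theta_\nu$ by such a
function preserves the limit law. Replacing $\theta_\nu$ by $\phi_\nu$ one at a
time, we find that $(x,\phi)$ has the same limit law.

Finally $(\hat c_k-c_k)/u=\sum_\nu\pi_\nu(x)e_\nu+\mathcal O(u)$. In the
limit, a primary $e_\nu$ is uniform on an interval of length $h_\nu$ and
independent of $\psi_\nu$, hence of $x$ and of all other errors. For almost
every $x$ we have $\mu_k>0$, and some primary $\nu$ has
$|\pi_\nu(x)|h_\nu\geq\mu_k$. So the closed event
$|\sum\pi_\nu e_\nu|\leq\delta\mu_k$ has limit probability at most $2\delta$.
\end{proof}

\subsection{The Growth Rate}\label{s_rate}
The excess of the two separate maxima over the joint maximum is
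$$\Gamma(\tau,r)\equiv L_{[0,\tau]}(r)+L_{[\tau,1]}(r)-L(r)\geq0.$$
For $0<\kappa<1$ define
\begin{equation}\label{e_R}
R(\kappa)\equiv\sup_{0\leq\tau\leq1}\,\min_{r>0}
\bigl(\Gamma(\tau,r)+L(r)-\kappa\log r\bigr)-\min_{r>0}\bigl(L(r)-\kappa\log r\bigr).
\end{equation}
By Lemma \ref{l_max}, the functions being minimized are convex in $\log r$ and
tend to infinity at both ends.

\begin{theorem}[Exact rate]\label{t_rate}
Let $T$ be random with a given profile, as in \S\ref{s_mat}, and let
$k/n\to\kappa\in(0,1)$. For the standard implementation and every $\epsilon>0$,
$$\lim_{n\to\infty}\,\limsup_{t\to\infty}\,\Prob\left(\left|\frac1n
\log\frac{|\hat c_k-c_k|}{u\,|c_k|}-R(\kappa)\right|>\epsilon\right)=0.$$
\end{theorem}

\begin{proof}
Write (\ref{e_R}) as $R_1-R_0$, and let $T$ be regular. If convex functions
converge pointwise to a function that tends to infinity at both ends, then
their infima converge. So (\ref{e_norms}) and Lemmas \ref{l_coef} and
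\ref{l_lim} give $|c_k|=e^{nR_0+o(n)}$.

As $t\to\infty$ we have $\hat P_i\to P_i$. Hence (\ref{e_local}) and
(\ref{e_prop}) imply
$$\limsup_{t\to\infty}\frac{|\hat c_k-c_k|}u\leq C\sum_{i=1}^n\,\inf_{r>0}
\frac{(1+r)^2\bigl(M(P_{i-1},r)+M(P_{i-2},r)\bigr)M(Q_i,r)}{r^k}.$$
Take the largest term, and pass to subsequences along which its index
satisfies $i/n\to\tau$. Lemma \ref{l_lim} shows that the sum is at most
$e^{nR_1+o(n)}$.

Conversely, fix $\tau$ and choose $i\geq2$ with $i/n\to\tau$. Apply Lemma
\ref{l_coef} to $P_{i-1}$ and $Q_i$ with index $k-2$. Then raise one of the
two indices by means of (\ref{e_ratio}), namely that of $P_{i-1}$ if it is
zero. Since $|\alpha_i|\geq n^{-5}$, we obtain
$$\mu_k\geq e^{-o(n)}\inf_{r>0}M(P_{i-1},r)M(Q_i,r)/r^{k-2}.$$
As $\tau$ was arbitrary, $\mu_k\geq e^{nR_1-o(n)}$. Lemma \ref{l_round} with
$\delta=1/n$ completes the proof.
\end{proof}

\subsection{Profiles with Rate Zero}\label{s_zero}
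Since $\Gamma\geq0$ and the minimizer $r_\kappa$ is unique, $R(\kappa)=0$
holds if and only if $\Gamma(\tau,r_\kappa)=0$ for all $\tau$. In other words,
a point that maximizes $V_{[0,1]}$ on the circle $|z|=r_\kappa$ must also
maximize every $V_{[0,\tau]}$ and every $V_{[\tau,1]}$.

\begin{theorem}[Classification]\label{t_class}
A profile has $R(\kappa)=0$ for all $\kappa\in(0,1)$ if and only if $x_0$ is
constant on $(0,1)$. That is, either $|a|\geq2\sqrt b$ on $(0,1)$, or else
$a^2<4b$ and $a/(a^2-4b)$ is constant on $(0,1)$.
\end{theorem}

\begin{proof}
If $x_0$ is constant, then by Lemma \ref{l_where} all $V_\tau$ have a common
maximizer on each circle, so that $\Gamma=0$.

Conversely, let $R\equiv0$. If $|a|\geq2\sqrt b$ on $(0,1)$, then $a$ does not
change sign and $x_0$ is constant. Otherwise the measure
$\nu\equiv\int_0^1\omega_\tau d\tau$ has a density that is bounded below near
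zero. For large $r$, the derivative $-\int\lambda|1-\lambda z|^{-2}d\nu$ of
$V_{[0,1]}$ with respect to $x=\Re z$ on $|z|=r$ tends to $+\infty$ as
$x\to-r$, and to $-\infty$ as $x\to r$. So the maximizer $z$ is not real. It
also maximizes each $V_{[0,\tau]}$, whose derivative in $x$ must vanish at
$z$. Differentiation with respect to $\tau$ shows that the same holds for each
$V_\tau$. Lemma \ref{l_where} gives $x_0(\tau)=\Re z$.
\end{proof}

\begin{corollary}[Shifted Gaussian matrices]\label{c_goe}
For the matrices (\ref{e_goe}) we have $R\equiv0$ if $\sigma=0$ or
$|\sigma|\geq2$. If $0<|\sigma|<2$, then $R(\kappa)=0$ for
$0<\kappa\leq\kappa_*$, and $R(\kappa)>0$ for $\kappa_*<\kappa<1$.
\end{corollary}

\begin{proof}
The first claim is a case of Theorem \ref{t_class}. Let $0<\sigma<2$ and
$r=r_\kappa$. If $r\leq r_*$, then $-r$ maximizes every $V_\tau$. If $r>r_*$,
then by Lemma \ref{l_where} the point $-r$ is the only maximizer of
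$V_{[\tau,1]}$ for $\tau$ near 1, but is not a maximizer of $V_{[0,\tau]}$ for
$\tau$ near 0.
\end{proof}

Thus, to first order, the exponential loss occurs at every index ratio
$\kappa\in(\kappa_*,1)$, whereas Theorem \ref{t_above} provides one inaccurate
coefficient at finite precision.

\section{Examples}\label{s_ex}
The numbers below are evaluations of closed formulas, not results of machine
experiments.

\subsection{The Shift $\sigma=1$}
This example shows that the rate is not negligible. The threshold is
$\kappa_*=3\sqrt3-5\approx0.196$, so four fifths of the coefficients lie above
it.

Differentiation with respect to $s$ confirms that the profile
(\ref{e_profile}) has
$$V_{[1-s,1]}(z)=s\log|\zeta_+|+\Re\frac{s^2z^2}{2\zeta_+^2},$$
where $\zeta_+$ solves (\ref{e_zeta}) with $a=\sigma$ and $b=s$. For $s=1$,
the angular derivative vanishes at nonreal points where $\zeta_+$ is real. On
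the circle $|z|=\sqrt2$ this happens at $z=-1+\mathrm i$, where $\zeta_+=2$.
By concavity, $L(\sqrt2)=\log2<0.6932$. On the same circle,
$$V_{[1/2,1]}(-\sqrt2)>0.3868,\qquad
V_{[0,1/2]}\bigl((-1+\mathrm i\sqrt7)/2\bigr)>0.3428.$$
Hence $\Gamma(1/2,\sqrt2)>0.036$. Let $\kappa$ be the slope of
$L_{[0,1/2]}+L_{[1/2,1]}$ as a function of $\log r$ at $r=\sqrt2$. Then
(\ref{e_R}) gives $R(\kappa)\geq\Gamma(1/2,\sqrt2)>0.036$.

This is a loss of more than one bit for every 20 rows. The factor $e^{0.036n}$
reaches $2^{53}$ near $n=1020$. Since Theorem \ref{t_rate} is asymptotic, the
last figure only indicates the scale.

\subsection{The Symmetric Test Matrices of Rehman and Ipsen}
This example shows that the symmetric experiments in \cite[\S7]{RI11} lie in
the two families of Theorem \ref{t_class}. Apart from one element, Hansen's
matrix has the profile $a=2$, $b=1$, with $x_0=-\infty$. The indefinite
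Toeplitz matrix has $a=0$, $b=10^4$, with $x_0=0$. Random matrices with either
profile have $R\equiv0$.

The indefinite matrix is special in two ways, since a constant profile and a
zero diagonal each force $x_0$ to be constant. In contrast, if $a$ is a
nonzero constant, $b$ is not constant, and $a^2<4b$ somewhere, then
$R(\kappa)>0$ for some $\kappa$.

\begin{thebibliography}{99}

\bibitem{BCR15}
P.~B\"urgisser, F.~Cucker, and E.~Rocha Cardozo, \emph{On the condition of
characteristic polynomials}, arXiv:1510.04419, 2015.

\bibitem{CR03}
D.~Calvetti and L.~Reichel, \emph{On the evaluation of polynomial
coefficients}, Numer. Algorithms, 33 (2003), pp.~153--161.

\bibitem{DE02}
I.~Dumitriu and A.~Edelman, \emph{Matrix models for beta ensembles},
J. Math. Phys., 43 (2002), pp.~5830--5847.

\bibitem{Gau93}
W.~Gautschi, \emph{Is the recurrence relation for orthogonal polynomials
always stable?}, BIT, 33 (1993), pp.~277--284.

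\bibitem{Giv57}
W.~Givens, \emph{The characteristic value-vector problem},
J. Assoc. Comput. Mach., 4 (1957), pp.~298--307.

\bibitem{Hay74}
W.~K. Hayman, \emph{The local growth of power series: a survey of the
Wiman--Valiron method}, Canad. Math. Bull., 17 (1974), pp.~317--358.

\bibitem{IR08}
I.~C.~F. Ipsen and R.~Rehman, \emph{Perturbation bounds for determinants and
characteristic polynomials}, SIAM J. Matrix Anal. Appl., 30 (2008),
pp.~762--776.

\bibitem{Joh20}
F.~Johansson, \emph{On a fast and nearly division-free algorithm for the
characteristic polynomial}, arXiv:2011.12573, 2020.

\bibitem{KV99}
A.~B.~J. Kuijlaars and W.~Van Assche, \emph{The asymptotic zero distribution
of orthogonal polynomials with varying recurrence coefficients},
J. Approx. Theory, 99 (1999), pp.~167--197.

\bibitem{RI11}
R.~Rehman and I.~C.~F. Ipsen, \emph{La Budde's method for computing
characteristic polynomials}, arXiv:1104.3769, 2011.

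\bibitem{RI11b}
R.~Rehman and I.~C.~F. Ipsen, \emph{Computing characteristic polynomials from
eigenvalues}, SIAM J. Matrix Anal. Appl., 32 (2011), pp.~90--114.

\bibitem{SV11}
B.~Sadiq and D.~Viswanath, \emph{Finite difference weights, spectral
differentiation, and superconvergence}, arXiv:1102.3203, 2011.

\bibitem{Tro84}
H.~F. Trotter, \emph{Eigenvalue distributions of large Hermitian matrices;
Wigner's semi-circle law and a theorem of Kac, Murdock, and Szeg\H{o}},
Adv. Math., 54 (1984), pp.~67--82.

\bibitem{Vla15}
I.~G. Vladimirov, \emph{Quantized linear systems on integer lattices: a
frequency-based approach}, arXiv:1501.04237, 2015.

\end{thebibliography}
\end{document}
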